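# A Square-Root Law for Randomly Placed Active Cyber Defenders Against Adaptive Malware

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the exact stochastic version of the Active Susceptible-Infected-Recovered (A-SIR) model. Each node is independently an active defender with probability $x_a$. An infected node infects each of its contacts at rate $\beta$. It is removed at rate $\alpha$, plus $\beta_a>\beta$ for each susceptible defender it contacts. The attacker may rewire the contacts at any time, but sees neither the roles of susceptible nodes nor the causes of removals. We prove that if $x_a>\beta/\beta_a+\beta_a/(2\alpha)$, then the expected outbreak per seed is bounded uniformly over all population sizes, networks and attacker strategies. We determine the worst-case critical fraction of defenders up to an absolute constant for all rates, and with sharp asymptotics as $\beta_a/\alpha\to0$. Unlike the well-mixed threshold, it is not monotone in $\beta_a$, because strong defenders reveal where they are. As $\beta/\alpha\to0$, the best strength has order $\sqrt{\alpha\beta}$ and the least critical fraction is $(c_*+o(1))\sqrt{\beta/\alpha}$, with $c_*$ given by a scalar differential equation. As $\beta_a\to\infty$, the critical fraction tends to $1/2$. The matching attacks use adaptive contacts, while the guarantees hold in particular on every fixed graph.

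## I. Introduction

Connectivity helps malware and does nothing for a reactive defense. The standard containment guarantees for reactive defenses therefore weaken as the spectral radius of the network grows [1], [2]. Active cyber defense lets healthy nodes clean compromised ones, and was proposed as a way to remove this asymmetry [3].

Paarporn and Xu [4] made the idea more realistic by equipping only a fraction $x_a$ of the nodes with an active defense of strength $\beta_a$. In their well-mixed A-SIS and A-SIR models, the two parameters enter the threshold through the product $x_a\beta_a$. They use this to divide a budget between the number and the strength of defenders. This paper asks which pairs $(x_a,\beta_a)$ remove the asymmetry altogether, so that no contact network and no choice of targets gives the malware a large outbreak.

Earlier analyses do not answer this question. Xu, Lu and Li [3] formulate a Markov process for active defense on a network, report that known techniques do not apply to it, and analyze a mean-field approximation. The study [5] is also mean-field. Lu, Xu and Yi [6] allow a strategic attacker in a well-mixed population and leave strategic interaction on networks open. General mean-field error bounds, such as the uniform bound in [7], deteriorate with the total interaction rate and the time horizon. In the security literature, it is known that attackers can locate and avoid passive monitors by probing [8], [9], and games between scanning worms and detectors are studied in [10]. In our setting the monitors fight back, so the attacker pays for information with infected nodes. We know of no earlier threshold for this problem.

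Our methods borrow from stochastic control. Giving a controller extra information and splitting its problem into one-dimensional problems are the ideas behind information relaxation [11] and Whittle's relaxation [12]. Our one-dimensional problem is a Poisson bandit [13] with a controlled level of experimentation [14]. The attack uses pooled testing [15], and its analysis uses the touching argument for viscosity solutions [16]. The new step is a reduction of the epidemic to two such problems, one for the guarantee and one for the attack, which nearly coincide.

**Contributions:** For independently placed, hidden defenders in the stochastic A-SIR process, we give an explicit containment condition valid for all networks and adaptive attackers. We match it by attacks, up to an absolute constant in general and asymptotically when $\beta_a/\alpha\to0$ (Theorem 3.1). We deduce the square-root law for the optimal strength against adaptive attackers (Section IV). For small $\beta_a/\alpha$ we also find the largest expected infection level an attacker can reach, which addresses a network version of the peak-design question left open in [4]. Finally, we show that the well-mixed condition can fail even on a fixed undirected graph (Section V).

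## II. The Stochastic A-SIR Model

### A. The well-mixed model

Let $s_a$, $s_r$ and $i$ be the fractions of susceptible defenders, other susceptible nodes and infected nodes, and let $s=s_a+s_r$. The A-SIR equations of [4] are

$$\dot s_a=-\beta s_ai,\qquad \dot s_r=-\beta s_ri,\qquad \frac{di}{dt}=(\beta s-\beta_as_a-\alpha)\,i .$$

**Theorem 2.1** ([4]). *Let $s_0+i_0=1$. If $\beta_as_{a0}\ge\beta s_0-\alpha$, the peak of $i$ is $i_0$. Otherwise it is*

$$1-\frac\alpha\beta-\frac{\beta_a}\beta s_{a0}+\frac\alpha\beta\log\frac{\alpha}{\beta s_0-\beta_as_{a0}}.$$

Put $s_{a0}=x_as_0$. Greater connectivity multiplies $\beta$ and $\beta_a$ by a common factor. The infection fails to grow for every such factor exactly when $x_a\beta_a\ge\beta$. We call this the *product law*.

### B. A-SIR with adaptive contacts

Fix $\alpha,\beta,\beta_a>0$ and $x_a\in(0,1)$. Initially there are $I_0\ge1$ infected nodes and $n$ susceptible nodes. Each susceptible node $u$ has an independent role $\omega_u\sim\mathrm{Bernoulli}(x_a)$, and is a defender if $\omega_u=1$.

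At time $t$, each infected node $v$ contacts a set $A_v(t)$ of susceptible nodes.

- A susceptible node $u$ is infected at rate $\beta\,|\{v:u\in A_v(t)\}|$.
- An infected node $v$ is permanently removed at rate $\alpha+\beta_a\sum_{u\in A_v(t)}\omega_u$.

The attacker's filtration $\mathcal F_t$ contains private randomness independent of the roles, the history of every node's compartment, and the roles of nodes already infected. It does not contain the cause of a removal. A *strategy* is any $\mathcal F_t$-predictable choice of the sets $A_v(t)$, with no limit on their sizes. A fixed graph is the strategy in which $A_v(t)$ consists of the susceptible neighbors of $v$. Time-varying graphs are also strategies.

We write $I(t)$ for the number of infected nodes, $N(t)$ for the number of infections in $(0,t]$, and $N=N(\infty)$.

## III. Threshold Analysis

**Definition 1.** A fraction $x_a$ is *safe* if $\mathbb E N/I_0$ is bounded over all $n$, $I_0$ and strategies. It is *exploitable* if there is $\gamma>0$ such that, for $I_0=1$ and all large $n$, some strategy has $\mathbb P(\max_tI(t)\ge\gamma n)\ge\gamma$. The *critical fraction* $x^*$ is the supremum of the fractions that are not safe.

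The sharp threshold involves one special function. For $z>0$, let $h=h_z$ solve

$$h'(s)=\frac{z\,(s-h)}{(1+\sqrt h)^2},\qquad h(0)=0,\qquad 0\le s\le1, \tag{1}$$

and put $\Theta(z)=1/(1-h_z(1))$. Section III-C shows that this is well defined and that $1+z/8\le\Theta(z)\le1+z$.

**Theorem 3.1.** *There are absolute constants $c,C,a_0>0$ such that the following hold whenever $\beta_a>\beta$.*

*1) Let*

$$\bar x=\frac\beta{\beta_a}+\frac12\min\Big\{\frac{\beta_a}\alpha,\;1-\frac\beta{\beta_a}\Big\}.$$

*If $x_a>\bar x$, then every strategy satisfies*

$$\mathbb E N\le I_0\,\frac{\bar x}{x_a-\bar x}. \tag{2}$$

*Every $x_a<\max\{\beta/\beta_a,\,c\bar x\}$ is exploitable.*

*2) Suppose $\alpha\ge a_0\beta_a$, and let*

$$z=\frac{(\beta_a-\beta)^2}{2\alpha\beta},\qquad x_\pm=\frac\beta{\beta_a}\Big[1+\Big(1\pm C\sqrt{\beta_a/\alpha}\Big)\big(\Theta(z)-1\big)\Big].$$

*If $x_a>x_+$, then (2) holds with $x_+$ in place of $\bar x$. Every $x_a<x_-$ is exploitable.*

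*3) Fix $\alpha$ and $\beta$. Every $x_a<1/2$ is exploitable for all sufficiently large $\beta_a$, and $x^*\to1/2$ as $\beta_a\to\infty$.*

Part 2 determines the excess $x^*-\beta/\beta_a$ over the product law with relative error $O(\sqrt{\beta_a/\alpha})$, uniformly in $\beta$.

In the proofs we rescale time so that $\beta_a=1$, and write

$$a=\alpha/\beta_a,\qquad b=\beta/\beta_a,\qquad p=x_a .$$

Thus $bz=(1-b)^2/(2a)$. All constants in $O(\cdot)$ are absolute. For $0<y<1$ and $r\ge y$, define

$$\mathcal L_rW(y)=r\big[W(y+\Delta)-W(y)-\Delta W'(y)\big],\qquad \Delta=\frac{y(1-y)}r,$$

where $W'$ is the left derivative. Since $r\Delta$ does not depend on $r$, the quantity $\mathcal L_rW(y)$ is nonincreasing in $r$ when $W$ is convex.

### A. Containment by a one-node Lyapunov function

We examine one susceptible node at a time and reveal all the other roles. What remains unknown is a single bit, whose posterior probability can be computed exactly.

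**Lemma 3.1.** *Let $W:[0,1]\to[0,\infty)$ be convex and Lipschitz. Suppose that for all $y\in(0,1)$ and all integers $k\ge0$,*

$$\mathcal L_{a+k+y}W(y)+b\,(1-W(y))-y-\frac{ay}{k+1}\le0. \tag{3}$$

*Then for every strategy, bounded $\mathcal F_t$-stopping time $\tau$, and $\lambda\ge1$,*

$$\mathbb E I(\tau)+(\lambda-1)\,\mathbb E N(\tau)\le I_0+n\lambda W(p/\lambda). \tag{4}$$

*In particular, if $W(x)=0$ for some $0<x<p$, then $\mathbb EN\le I_0\,x/(p-x)$.*

*Proof.* Put $W_\lambda(y)=\lambda W(y/\lambda)$ and $\tilde y=y/\lambda$. We have $\Delta/\lambda\le\tilde y(1-\tilde y)/r$, so convexity gives $\mathcal L_rW_\lambda(y)\le\lambda\mathcal L_rW(\tilde y)$. Monotonicity in $r$ and (3) at $\tilde y$ then yield

$$\mathcal L_{a+k+y}W_\lambda(y)-bW_\lambda(y)+\lambda b-y\Big(1+\frac a{k+1}\Big)\le0. \tag{5}$$

Let $K_v=\sum_{u\in A_v}\omega_u$, and let $k_{vu}=K_v-\omega_u$ for $u\in A_v$. Given all the roles, $I+(\lambda-1)N$ has drift $\sum_v(\lambda b|A_v|-K_v-a)$, where the sum is over infected nodes. We share the reactive rate $a$ among the contacted defenders, using

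$$\sum_{u\in A_v}\frac{\omega_u}{k_{vu}+1}=\mathbf 1\{K_v>0\}\le1 .$$

The left side of (4) is therefore at most $I_0+\sum_uR_u$, where

$$R_u=\mathbb E\int_0^\tau\sum_{v:\,u\in A_v}\Big[\lambda b-\omega_u\Big(1+\frac a{k_{vu}+1}\Big)\Big]dt .$$

Fix $u$ and let $T_u$ be its infection time. Let $\mathcal G_t$ be generated by $\mathcal F_t$ and all roles except $\omega_u$. Each $k_{vu}$ is $\mathcal G_t$-predictable. Before $T_u$, the only intensities that depend on $\omega_u$ are the removal rates $a+k_{vu}+\omega_u$ of nodes contacting $u$. By the likelihood formula for point processes [17], the likelihood ratio of $\omega_u=1$ to $\omega_u=0$ on $\{t<T_u\}$ is

$$\ell_t=\exp\Big(-\int_0^t|\{v:u\in A_v\}|\,ds\Big)\prod\frac{a+k_{vu}+1}{a+k_{vu}} .$$

The product is over the removals, up to time $t$, of nodes $v$ that were then contacting $u$. Hence $Y_t=p\ell_t/(1-p+p\ell_t)$ equals $\mathbb P(\omega_u=1\mid\mathcal G_t)$ on $\{t<T_u\}$. The integrand of $R_u$ vanishes after $T_u$, so we may replace $\omega_u$ by $Y_t$ there.

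In the filtration $\mathcal G_t$, each node $v$ contacting $u$ has three effects:

- It adds $-Y(1-Y)$ to the velocity of $Y$.
- It is removed with intensity $r=a+k_{vu}+Y$, and then $Y$ jumps up by $Y(1-Y)/r$.
- It infects $u$ with intensity $b$.

Thus $W_\lambda(Y_t)\mathbf 1\{t<T_u\}$ has drift

$$\sum_{v:\,u\in A_v}\big[\mathcal L_{a+k_{vu}+Y}W_\lambda(Y)-bW_\lambda(Y)\big].$$

By (5) and optional stopping,

$$R_u\le W_\lambda(p)-\mathbb E\big[W_\lambda(Y_\tau)\mathbf 1\{\tau<T_u\}\big]\le W_\lambda(p).$$

Summing over $u$ proves (4). For the last claim, take $\lambda=p/x$ and let $\tau\to\infty$. ∎

To prove (2), it suffices to find a solution of (3) that vanishes at $\bar x$.

**Case 1: $\bar x=(1+b)/2$.** Take $W(y)=(1-y/\bar x)_+$. For $y>\bar x$, the left side of (3) is at most $b-y<0$. For $y\le\bar x$, it is at most

$$\mathcal L_yW(y)+\frac{by}{\bar x}-y=y\Big(\frac1{\bar x}-1\Big)+\frac{by}{\bar x}-y=0 .$$

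**Case 2: $\bar x=b+1/(2a)$.** Here $1/a\le1-b$, so $a\ge1$. Put $\xi=1/(2ab)$, $Q=b\xi/(1-e^{-\xi})$ and $q=Qe^{-\xi}$, and take

$$W(y)=2a\int_q^Q(1-y/t)_+\,dt .$$

Since $Q\le b(1+\xi)=\bar x$, we have $W(\bar x)=0$. The function $W$ is convex and equals $1-y/b$ on $[0,q]$, so $b(1-W(y))-y\le0$ everywhere. Also $W''(t)\le2a/y$ for almost every $t\ge y$. With $r=a+k+y\ge k+1$, Taylor's formula gives

$$\mathcal L_rW(y)\le\frac{r\Delta^2}{2}\cdot\frac{2a}y=\frac{ay(1-y)^2}{r}\le\frac{ay}{k+1}.$$

So (3) holds in both cases, and (2) follows.

### B. Attacks by pooled probing

A *sweep* of size $m$ is the following auxiliary experiment. A single prober faces $m$ susceptible nodes with independent $\mathrm{Bernoulli}(y)$ roles. It chooses a contact set predictably from its own observations and private randomness. Each contacted node is infected at rate $b$ and then leaves the experiment. The prober is *hit* at rate $a$ plus the number of contacted defenders, but it survives all hits. It observes the infections and the times of the hits, and it stops at a bounded stopping time.

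The *gain* of a sweep is the number of infections minus the number of hits. Define

$$V(y)=\sup\ \frac1m\,\mathbb E_y[\text{gain}],$$

where the supremum is over all $m$ and all sweeps. We record three properties.

- **(V1)** $V$ is lower semicontinuous on $[0,1]$, because it is a supremum of polynomials in $y$.
- **(V2)** $(1-y/b)_+\le V(y)\le1$. Stopping at once gains $0$. Contacting everyone for time $t$ gains $(1-e^{-bt})(1-y/b)-at/m$ per node, and we let $m\to\infty$ and then $t\to\infty$.
- **(V3)** $V$ is nonincreasing in $a$. A prober facing a smaller $a$ can simulate the missing hits without paying for them.

**Lemma 3.2.** *Let $0<\gamma<V(p)$. There are strategies with $\mathbb P(\max_tI(t)\ge\gamma n)\to1$ as $I_0,n\to\infty$. Moreover, $p$ is exploitable.*

*Proof.* Choose a sweep of some size $m$ with mean gain greater than $\gamma m$. Give all infected nodes the same contact set, and measure time by $\int I\,dt$. While $I>0$, infections and removals in this clock have exactly the rates of infections and hits in a sweep. The attacker can therefore run the sweep on $\lfloor n/m\rfloor$ disjoint batches in turn. Until extinction, $I-I_0$ is the running gain.

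Consider an infinite sequence of independent sweeps. Their cumulative gain grows linearly by the strong law. The number of hits in the $j$th sweep is almost surely $o(j)$, since it has finite mean. So the running gain has an almost surely finite minimum $-Z$. With probability at least $\mathbb P(Z<I_0)-o(1)$ as $n\to\infty$, all batches are completed and $I$ reaches $\gamma n$. This proves the first claim.

For the second, fix $L$ with $\mathbb P(Z<L)>0$. A single seed infects $L$ prescribed nodes before any removal with positive probability, and the attacker then proceeds as above. ∎

The next lemma is the counterpart of (3). The two inequalities have almost the same form when $gy$ is close to $k+1$.

**Lemma 3.3.** *Let $W\in C^1[0,1]$ satisfy $W\le V$, with equality at some $y\in(0,1)$. Then for every integer $g\ge1$,*

$$\mathcal L_{a+gy}W(y)+b\,(1-W(y))-y-\frac ag\le0. \tag{6}$$

*Proof.* To *probe* a block of $g$ nodes, contact all its susceptible members for time $t$. Let $G$ be the expected gain of a probe, and let $H\in\{0,1\}$ indicate that a hit occurred. For a given member of the block and $j\in\{0,1\}$, let $\pi_j$ be the probability that it stays susceptible and $H=j$. Let $y_j$ be the conditional probability, on that event, that it is a defender. We claim that

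$$V(y)\ge G/g+\pi_0V(y_0)+\pi_1V(y_1). \tag{7}$$

Probe $M$ disjoint blocks in turn. For each position $i\le g$ and each $j$, form a pool from the surviving $i$th members of the blocks with $H=j$. A pool contains at most one node from each block. Conditional on its membership, its roles are therefore independent $\mathrm{Bernoulli}(y_j)$ variables.

Divide each pool into batches, discarding a bounded remainder. On each batch, run a fixed nearly optimal sweep for $y_j$, using only that sweep's own observations. Different pools are dependent, but their expected gains add. The whole procedure is a sweep of size $Mg$. Letting $M\to\infty$ proves (7).

Now let $t\to0$, with $r=a+gy$. Then

$$G/g=(b-y-a/g)\,t+o(t),\qquad \pi_1=rt+o(t),\qquad \pi_1y_1=y(r+1-y)\,t+o(t),$$

so $y_1\to y+\Delta$. The infection time of a member is independent of its role. Hence $\pi_0+\pi_1=e^{-bt}$ and $\pi_0y_0+\pi_1y_1=ye^{-bt}$. It follows that

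$$\pi_0W(y_0)+\pi_1W(y_1)=W(y)+t\big[\mathcal L_rW(y)-bW(y)\big]+o(t).$$

Use $V\ge W$ and $V(y)=W(y)$ in (7), divide by $t$, and pass to the limit. ∎

### C. The profile

We next construct a function that nearly gives equality in both (3) and (6).

Extend the right side of (1) as $z(s-h)_+/(1+\sqrt{h_+})^2$. This is continuous and nonincreasing in $h$, so there is a unique forward solution. It is nonnegative, and $d=s-h$ satisfies $d'\ge1-zd_+$. Therefore $0<h(s)<s$ for $s>0$, and $h$ solves (1). Define

$$w=\frac z{(1+\sqrt h)^2}\in\Big[\frac z4,z\Big],\qquad U_z(s)=\int_s^1w,\qquad X_z(s)=\Theta(z)\,e^{-U_z(s)},$$

$$F_z(x)=\int_0^1\big(X_z(s)-x\big)_+\,ds\qquad(x\ge0). \tag{8}$$

**Lemma 3.4.**

*1) We have $1+z/8\le\Theta(z)\le1+z$, $X_z(0)<1$, and $\Theta(z)-X_z(0)\le z$.*

*2) The function $F_z$ is convex and $C^1$. It equals $1-x$ for $x\le X_z(0)$, decreases strictly until $\Theta(z)$, and vanishes from there on. At $x=X_z(s)$ with $0<s<1$,*

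$$F_z(x)=1-x+xh,\qquad zxF_z''(x)=(1+\sqrt h)^2,\qquad 0\le x\frac{d\sqrt h}{dx}\le\sqrt{2/z}.$$

*3) If $z'=(1+\epsilon)z$ with $0\le\epsilon\le1$, then $0\le\Theta(z')-\Theta(z)\le15\epsilon z$ and $|F_{z'}-F_z|\le12\epsilon$.*

*Proof.* We omit the subscript $z$. From $d'=1-wd$ and $X'=wX$ we get $(Xd)'=X$, so

$$X(s)\,d(s)=\int_0^sX. \tag{9}$$

At $s=1$ this gives $\int_0^1X=1$, that is, $1/\Theta=\int_0^1e^{-U}$. The bounds on $\Theta$ follow from $z(1-s)/4\le U\le z(1-s)$ and the inequalities $1+t/2\le t/(1-e^{-t})\le1+t$. Since $X$ increases and has mean one, $X(0)<1$ and $X(1)-X(0)=\int_0^1 wX\le z$. This proves part 1.

Differentiating (8) gives $F'(X(s))=s-1$, and hence $F''=1/(wX)$. Equation (9) gives the formula for $F$. Next, $(d^2)'\le2d$ and $h'\ge zd/4$, so $d^2\le8h/z$. As $x\,dh/dx=h'/w=d$, the last bound in part 2 follows.

For part 3, comparison in (1) gives $h_z\le h_{z'}$. Thus $\Theta(z)\le\Theta(z')$ and $U_{z'}\le(1+\epsilon)U$, and so

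$$e^{-U_{z'}}\ge e^{-U}(1-\epsilon U).$$

Since $U\le z$ and $|U'|\ge z/4$, the integral $J=\int_0^1Ue^{-U}$ is at most $\min\{z,4/z\}$. Therefore

$$\Theta(z')-\Theta(z)\le\epsilon J\,\Theta(z)\Theta(z')\le15\epsilon z .$$

Also $X_z-X_{z'}\le\epsilon\Theta(z)Ue^{-U}$, and both $X_z$ and $X_{z'}$ have integral one. Hence $|F_z-F_{z'}|\le\|X_z-X_{z'}\|_1\le2\epsilon\Theta(z)J\le12\epsilon$. ∎

Now let $b<1$, let $a$ exceed a large absolute constant, and take $z=(1-b)^2/(2ab)$. For $\zeta\in[z/2,2z]$, put

$$W(y)=F_\zeta(y/b),\qquad q=bX_\zeta(0),\qquad Q=b\,\Theta(\zeta).$$

Define $\eta(y)\ge0$ by

$$y\,\eta(y)^2=y-b+bW(y). \tag{10}$$

By Lemma 3.4, $\eta=0$ on $(0,q]$. On $(q,Q)$ we have

$$W''(y)=\frac{(1+\eta)^2}{b\zeta y},\qquad 0\le y\,\eta'(y)\le\frac{\sqrt{8a}}{1-b}. \tag{11}$$

Moreover $q<b<Q$ and $Q-q\le b\zeta\le(1-b)^2/a$. In particular, $Q<1$.

**Lemma 3.5.** *There is an absolute constant $C_1$ such that, for $0<y<1$ and $r\ge a$,*

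$$\mathcal L_rW(y)\le\big(1+C_1a^{-1/2}\big)\,\frac z\zeta\,\frac ar\;y\,(1+\eta(y))^2 .$$

*If $[y,y+\Delta]\subseteq[q,Q]$, the reverse inequality holds with $-C_1$ in place of $C_1$.*

*Proof.* We have $\mathcal L_rW(y)=r\int_0^\Delta(\Delta-t)W''(y+t)\,dt$. This vanishes unless $[y,y+\Delta]$ meets $(q,Q)$. If it does, then $1-y\ge1-Q$ and $(1-y)(1-1/a)\le1-q$. Hence

$$1-y=(1-b)\big(1+O(1/a)\big).$$

For $y'\in[y,y+\Delta]\cap(q,Q)$, we have $\log(y'/y)\le(1-y)/a$. So (11) gives $\eta(y')-\eta(y)=O(a^{-1/2})$, and

$$W''(y')=\big(1+O(a^{-1/2})\big)\frac{(1+\eta(y))^2}{b\zeta y}.$$

Finally, $r\Delta^2/2=y^2(1-y)^2/(2r)=(1+O(1/a))\,y^2abz/r$. Multiplying the last two estimates proves both claims. ∎

### D. The sharp threshold

**Upper bound.** Take $\zeta=z_+=z(1+C_1a^{-1/2})(1+1/a)$. For $r=a+k+y$, we have $(1+1/a)\,r\ge a+k+1$. Lemma 3.5 and the Cauchy–Schwarz inequality give

$$\mathcal L_rW(y)\le y\,\frac{a(1+\eta)^2}{a+k+1}\le y\Big(\eta^2+\frac a{k+1}\Big).$$

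By (10), this is (3). Lemma 3.4 gives $b\Theta(z_+)\le b\Theta(z)+O(a^{-1/2})\,bz$ and $z\le8(\Theta(z)-1)$. Thus $Q\le x_+$ when $C$ is large enough, and Lemma 3.1 proves the upper bound in part 2.

**Lower bound.** Take $\zeta=z_-=z(1-C_1a^{-1/2})/(1+1/a)$, and put $\delta=3bz\,a^{-1/2}$. Since $Q\ge b\zeta/8$, we have $\delta/Q=O(a^{-1/2})$. We claim that

$$V\ge W-W(Q-\delta)\quad\text{on }[0,1]. \tag{12}$$

By (V1), $W-V$ attains its maximum $\mu$ at some point $y$. We may assume $\mu>0$. Outside $(q,Q)$ we have $W(y)=(1-y/b)_+$, so (V2) forces $y\in(q,Q)$. In particular $\eta=\eta(y)>0$.

Choose $g=\lceil a/(y\eta)\rceil$ and $r=a+gy$. Then

$$\frac ag\le y\eta,\qquad \frac{a(1+\eta)}\eta\le r\le\Big(1+\frac1a\Big)\frac{a(1+\eta)}\eta .$$

Lemma 3.3, applied to $W-\mu$, gives

$$\mathcal L_rW(y)+b\mu\le y\eta^2+y\eta .$$

If $y+\Delta\le Q$, then Lemma 3.5 gives $\mathcal L_rW(y)\ge y\eta(1+\eta)$, which contradicts $\mu>0$. Hence

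$$Q-y<\Delta\le\frac{y\eta\,(1-y)}{a}.$$

The right side of (10) is nondecreasing in $y$, so $(y\eta)^2\le y\eta^2\le Q-b\le bz$. Also $1-y\le2(1-b)=2\sqrt{2abz}$. Thus $Q-y<\delta$, and $\mu\le W(y)\le W(Q-\delta)$. This proves (12).

Since $W$ decreases strictly on $[0,Q]$, (12) shows that $V>0$ below $Q-\delta$. By Lemma 3.4, $Q-\delta\ge x_-$ when $C$ is large enough. Lemma 3.2 completes the proof of part 2.

**The lower bound in part 1.** Enlarge $a_0\ge1$ so that $Ca_0^{-1/2}\le1/2$. For $a\ge a_0$, we then have $x_-\ge b+(1-b)^2/(32a)$. By (V3), for every $a>0$ the function $V$ is positive below

$$b+\frac{(1-b)^2}{32\max\{a,a_0\}} .$$

This quantity exceeds $b$. It is at least $\bar x/2$ when $b\ge1/2$, and at least $\bar x/(64a_0)$ when $b<1/2$. Lemma 3.2 completes the proof of part 1.

**Part 3.** Consider a sweep in two stages. First contact the $m$ nodes one at a time, each until it is infected, a hit occurs, or time $t$ has passed. Then take all surviving nodes that produced no hit, and contact them together for time $T$. Let $m\to\infty$ and then $T\to\infty$.

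The first stage costs at most $p+at$ hits per node in expectation. A non-defender is eventually infected with probability at least $e^{-at}$. A defender enters the second stage with probability at most $e^{-t}$, and then causes at most $1/b$ hits on average. Hence

$$V(p)\ge(1-p)e^{-at}-p-at-e^{-t}/b .$$

As $\beta_a\to\infty$, we have $a\to0$ with $b/a$ fixed. For $t=a^{-1/2}$, the right side tends to $1-2p$. Lemma 3.2 gives the first claim of part 3, and $x^*\le\bar x\le(1+b)/2$ gives the second. Theorem 3.1 is proved. ∎

*Remark.* The bound (2) also holds for the stochastic A-SIS process, provided each cleaned node receives a fresh independent hidden role. To see this, stop all contacts after $L$ infections and regard the successive lives of a machine as distinct nodes. This is an A-SIR strategy on finitely many nodes. Since (2) does not depend on $n$, we may let $L\to\infty$.

## IV. Optimal Strength of Active Defense

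In the investment problem of [4], greater strength can always substitute for more defenders. Against an adaptive attacker, this substitution has a limit. Define

$$c_*=\min_{t>0}\frac{\Theta(t^2/2)}t .$$

By Lemma 3.4, the minimum exists and lies in $[1/2,\sqrt2]$. A rough numerical integration of (1), which no proof uses, gives $c_*\approx0.73$ near $t=3$.

**Theorem 4.1.** *As $\beta/\alpha\to0$,*

$$\inf_{\beta_a>0}x^*=(c_*+o(1))\sqrt{\beta/\alpha}.$$

*Every choice of strength with $x^*=O(\sqrt{\beta/\alpha})$ has $\beta_a$ of order $\sqrt{\alpha\beta}$.*

*Proof.* If $\beta_a\le\beta$, then $x^*=1$ by (V2) and Lemma 3.2. Otherwise write $\beta_a=t\sqrt{\alpha\beta}$. Part 1 of Theorem 3.1 gives

$$x^*\ge\frac c2\min\Big\{1,\;\Big(t+\frac1t\Big)\sqrt{\beta/\alpha}\Big\}.$$

So $x^*=O(\sqrt{\beta/\alpha})$ confines $t$ to a compact subset of $(0,\infty)$. Uniformly on such a set, $\beta_a/\alpha\to0$ and $z\to t^2/2$, while $b=\sqrt{\beta/\alpha}\,/\,t$. Part 2 and the continuity of $\Theta$ show that $x^*/\sqrt{\beta/\alpha}\to\Theta(t^2/2)/t$ uniformly there. Minimizing over $t$ finishes the proof. ∎

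**Example 1.** Let $\alpha=1$, $\beta=10^{-4}$ and $x_a=0.02$. With $\beta_a=0.014$, the bound (2) gives $\mathbb EN<2.5\,I_0$ for every network and strategy. The product law accepts every larger $\beta_a$ as well. By part 3 of Theorem 3.1, however, the same deployment is exploitable once $\beta_a$ is large enough.

## V. Peak Infection Levels and Fixed Networks

The profile $F_z$ also measures how far an attacker can get when there are too few defenders.

**Theorem 5.1.** *Let $\beta_a>\beta$ and $\alpha\ge a_0\beta_a$. Take $z$ as in Theorem 3.1, and put $f=F_z(x_a\beta_a/\beta)$. For an absolute constant $C'$, the following hold.*

*1) Every strategy and bounded $\mathcal F_t$-stopping time $\tau$ satisfy*

$$\mathbb EI(\tau)\le I_0+n\Big(f+C'\sqrt{\beta_a/\alpha}\Big).$$

*2) There are strategies for which $I(t)$ reaches $n\big(f-C'\sqrt{\beta_a/\alpha}\big)$ with probability tending to one as $I_0,n\to\infty$.*

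*Proof.* For part 1, apply (4) with $\lambda=1$ and $W(y)=F_{z_+}(y/b)$, and use part 3 of Lemma 3.4.

For part 2, take $W$ as in (12). Convexity, $W(0)=1$ and $W(Q)=0$ give $W(Q-\delta)\le\delta/Q=O(a^{-1/2})$. Hence $V(p)\ge f-O(a^{-1/2})$ by (12) and Lemma 3.4. If the target level is positive, Lemma 3.2 applies for large enough $C'$. Otherwise there is nothing to prove. ∎

As $z\to0$, we have $F_z(x)\to(1-x)_+$. This recovers the peak in Theorem 2.1 in the limit of high connectivity.

The attacks so far use adaptive contacts. Some correction to the product law is needed even without them.

**Theorem 5.2.** *There is an absolute constant $b_0>0$ with the following property. Fix the ratio $\beta/\beta_a\le b_0$, let $\alpha/\beta_a$ be sufficiently large, and let $x_a=\beta/\beta_a+\beta/\alpha$. Then $\mathbb EN$ is unbounded over fixed finite undirected graphs with one seed.*

*Proof.* Here $p=b(1+1/a)$, and we may assume $p\le2b\le1/2$. Put $L=\lceil a^2/p\rceil$ and $D=\lceil a/p\rceil$.

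A *gadget* is a clique consisting of a root and $L$ other members, with $D$ private children attached to every member. Each child is the root of a new gadget. While a child is susceptible, it interacts only with its parent. Once it is infected, its role is irrelevant. The infected roots therefore form a Galton–Watson process. It suffices to show that its mean offspring exceeds one, and then truncate the graph at increasing depths.

The non-root members of a clique are infected in a uniformly random order, which we may draw in advance, independently of the roles. Let $K_j$ be the number of defenders among the last $L-j$ members in this order. Let $\mathcal E$ be the event that:

- $K_j\le p(L-j)-6a$ for all $j\le L/2$, and
- every member of the clique has at most $2a$ defenders among its children.

For large $a$, we have $\mathbb P(\mathcal E)\ge c_1$ with $c_1>0$ absolute. Indeed, $pL\sim a^2$. By the central limit theorem, the number of defenders in the last half of the order is at least $8a$ below its mean with probability bounded below. Independently, Kolmogorov's inequality bounds the centered partial sums of the first half, taken backwards, by $2a$ with probability at least $3/4$. The condition on children holds with probability tending to one, by Chernoff's bound and a union bound.

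Condition on an order and roles in $\mathcal E$. After $j\le L/2$ clique infections, each infected member infects the clique at rate $b(L-j)\le2a^2$. Since $(p-b)L\le2a$, its removal rate is at most

$$a+2a+K_j\le b(L-j)-a .$$

The ratio of removal rate to clique infection rate is thus at most $1-1/(2a)$. By gambler's ruin, at least $\lfloor L/2\rfloor$ clique infections occur with probability at least $1/(2a)$.

While fewer than $D/10$ children have been infected, each new infection in the gadget is a child with conditional probability at least $D/(2L)$. Consider the event that $\lfloor L/2\rfloor$ infections occur in the gadget and fewer than $D/10$ of them are children. By Chernoff's bound, its probability is $e^{-\Omega(D)}=o(1/a)$. The mean offspring is therefore at least

$$c_1\cdot\frac1{3a}\cdot\frac D{10}\ge\frac{c_1}{60\,b},$$

which exceeds one when $b_0$ is small. ∎

Together with (2), this shows that for each fixed small ratio $\beta/\beta_a$, the worst-case excess over the product law on fixed graphs also has order $\beta_a/\alpha$ as $\beta_a/\alpha\to0$.

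## VI. Conclusion

In the stochastic A-SIR process, randomly placed hidden defenders contain malware on every network once $x_a>\beta/\beta_a+\beta_a/(2\alpha)$. The first term is the product law. The second pays for what the attacker learns from its own losses. Against adaptive attackers, balancing the two gives the square-root law.

Several questions remain. For intermediate values of $\beta_a/\alpha$, we know the critical fraction only up to a constant factor. We have shown that greater strength can hurt only when contacts are adaptive, and the exact worst case over fixed graphs is open. Our results do not cover A-SIS with permanent roles, or defenders that vary their rates in order to hide.

## References

[1] A. Ganesh, L. Massoulié, and D. Towsley, "The effect of network topology on the spread of epidemics," *Proc. IEEE INFOCOM*, 2005.

[2] M. Draief, A. Ganesh, and L. Massoulié, "Thresholds for virus spread on networks," *Ann. Appl. Probab.*, vol. 18, 2008.

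[3] S. Xu, W. Lu, and H. Li, "A stochastic model of active cyber defense dynamics," *Internet Mathematics*, vol. 11, 2015. arXiv:1603.08309.

[4] K. Paarporn and S. Xu, "Analysis of contagion dynamics with active cyber defenders," arXiv:2305.14694, 2023.

[5] R. Zheng, W. Lu, and S. Xu, "Active cyber defense dynamics exhibiting rich phenomena," *Proc. HotSoS*, 2015. arXiv:1603.08314.

[6] W. Lu, S. Xu, and X. Yi, "Optimizing active cyber defense," *Proc. GameSec*, 2013. arXiv:1603.08312.

[7] D. Keliger and B. Ráth, "Concentration and mean field approximation results for Markov processes on large networks," arXiv:2408.16908, 2024.

[8] J. Bethencourt, J. Franklin, and M. Vernon, "Mapping Internet sensors with probe response attacks," *Proc. USENIX Security*, 2005.

[9] M. Abu Rajab, F. Monrose, and A. Terzis, "Fast and evasive attacks: Highlighting the challenges ahead," *Proc. RAID*, 2006.

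[10] A. Ganesh, D. Gunawardena, P. Key, L. Massoulié, and J. Scott, "Efficient quarantining of scanning worms: Optimal detection and coordination," *Proc. IEEE INFOCOM*, 2006.

[11] D. B. Brown, J. E. Smith, and P. Sun, "Information relaxations and duality in stochastic dynamic programs," *Operations Research*, vol. 58, 2010.

[12] P. Whittle, "Restless bandits: Activity allocation in a changing world," *J. Appl. Probab.*, vol. 25A, 1988.

[13] G. Keller and S. Rady, "Strategic experimentation with Poisson bandits," *Theoretical Economics*, vol. 5, 2010.

[14] G. Moscarini and L. Smith, "The optimal level of experimentation," *Econometrica*, vol. 69, 2001.

[15] R. Dorfman, "The detection of defective members of large populations," *Ann. Math. Statist.*, vol. 14, 1943.

[16] W. H. Fleming and H. M. Soner, *Controlled Markov Processes and Viscosity Solutions*, 2nd ed. Springer, 2006.

[17] P. Brémaud, *Point Processes and Queues: Martingale Dynamics*. Springer, 1981.
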